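# THE SMALLEST SET OF CONSTRAINTS IS HARD TO FIND: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** A significant data set can be explained by constraining the null hypothesis until the significance disappears. Lijffijt, Papapetrou, Vuokko, and Puolamäki showed that finding the best such explanation is NP-hard, in each of three formulations. Their proof relies on the hardness of set cover. We prove the same theorem in one step from satisfiability. The samples are the clauses of a formula, the observed sample is the empty clause, and each p-value is the reciprocal of a count. The only result we use is Cook's theorem. Duplicating the samples extends the proof to every fixed rational significance threshold in $(0,1]$ and, unless P = NP, rules out a constant-factor approximation of the best p-value in polynomial time.

**Keywords:** Hypothesis testing, constrained null models, NP-hardness, satisfiability.

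## 1 INTRODUCTION

Rejecting a null hypothesis tells us that the data has structure, but not what the structure is. Lijffijt et al. [6] proposed to describe it by a few properties of the data which, once imposed on the null model, make the data look ordinary. Their main theorem [6, Theorem 4] says that choosing these properties optimally is NP-hard.

Their argument rewrites the condition "the p-value is 1", through a sequence of set identities, as a covering condition. It then invokes the hardness of set cover, which is itself proved by further reductions. Both stages can be dropped, because a Boolean formula can be read directly as an instance of the problem.

This paper provides:

- a short proof of the full theorem, by a single explicit reduction from satisfiability, and
- hardness for every fixed rational threshold in $(0,1]$, and hardness of constant-factor approximation of the p-value, from the same reduction.

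We also discuss the companion result of [6] on the greedy algorithm. It has a short proof for mutually independent constraints, but it fails if they are only pairwise independent.

Section 2 shows the idea on a small example, and Section 3 compares it with earlier work. Definitions and proofs are in Section 4, and Section 5 concludes.

## 2 FRAMEWORK

A constraint discards some of the samples of the null model, but never the observed one. Suppose that all samples are equally likely and that the observed sample is strictly the most extreme. The p-value is then one divided by the number of samples that remain.

Consider the formula $(x\vee y)\wedge\bar x$. Append the always-true clauses $x\vee\bar x$ and $y\vee\bar y$. Take as samples these four clauses and the empty clause, which plays the role of the observed data:
$$\emptyset,\qquad \{x,y\},\qquad \{\bar x\},\qquad \{x,\bar x\},\qquad \{y,\bar y\}.$$
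Each literal gives a constraint, which discards the clauses containing that literal.

With no constraints the p-value is $1/5$. Choosing $\bar x$ raises it to $1/3$, and adding $y$ raises it to $1$. The explanation $\{\bar x,y\}$ is the satisfying assignment of the formula. Section 4.3 does the same for an arbitrary formula.

## 3 RELATED WORK

The problems and the theorem are due to Lijffijt et al. [6]. So is the observation, which we reuse, that the p-value equals 1 exactly when every less extreme sample has been discarded. A later journal article [5] establishes NP-hardness and also excludes a finite approximation ratio, so inapproximability is not a new result here. We cite that article for its stated results only, and compare our proof with the one in [6].

Set cover is also the usual source of hardness for related tasks. Haussler [3] uses it for the shortest conjunction consistent with labeled examples, and Bach [1] uses it for subgroup descriptions with few features.

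Karp [4] reaches set cover from satisfiability through clique and vertex cover. Traced back to Cook's theorem [2] along this route, the proof in [6] consists of four reductions, and ours consists of one. The shortcut uses a folklore device, familiar from the reduction of satisfiability to hitting set: a set of $n$ literals that meets all $n$ pairs $\{x_j,\bar x_j\}$ is a truth assignment. Neither this device nor the underlying connection with covering is ours, and the argument in [6] is already short if set cover is granted. Our contribution is the choice of sample space. It removes the intermediate problems and the set identities, and it gives every p-value in closed form.

## 4 THEORY

We recall the setting of [6] (Sections 4.1 and 4.2), prove the main theorem (Section 4.3), and then turn to the greedy algorithm (Section 4.4).

### 4.1 Formal Definitions

An instance consists of a sample space $\Omega$, a null distribution $Pr$, an observed sample $\omega_0\in\Omega$, a test statistic $T:\Omega\to\mathbb R$, and finitely many constraints $C_i\subseteq\Omega$, each containing $\omega_0$. For a set $I$ of constraint indices, let
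$$\Omega_+=\{\omega\in\Omega \mid T(\omega)\ge T(\omega_0)\},\qquad \Omega_I=\bigcap_{i\in I}C_i,\qquad p(I)=Pr(\Omega_+\mid\Omega_I),$$
where $\Omega_\emptyset=\Omega$.

We take $\Omega$ to be finite, with all probabilities positive, and the instance to be listed explicitly using rational numbers. Hardness for these instances implies hardness for every wider class that contains them.

### 4.2 Problem Definitions

**Problem 1** Maximization Problem. *Given $k$, maximize $p(I)$ over the sets $I$ with $|I|=k$, and output an optimal set.*

**Problem 2** Minimal Set Problem. *Given $\alpha$, output a set $I$ of least cardinality with $p(I)\ge\alpha$.*

**Problem 3** Decision Problem. *Given $k$ and $\alpha$, decide whether some $I$ has $|I|\le k$ and $p(I)\ge\alpha$.*

### 4.3 NP-hardness

A *formula* is a finite set of nonempty clauses, and a *clause* is a subset of the literals $x_1,\bar x_1,\dots,x_n,\bar x_n$. We identify a truth assignment with its set of $n$ true literals. It *satisfies* the formula if it meets every clause. Cook's theorem [2], in the form stated in [4], says that deciding whether a formula has a satisfying assignment is NP-hard.

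**Theorem 4** (Lijffijt et al. [6]) *Problems 1, 2, and 3 are NP-hard.*

**Proof** Let $F$ be a formula in $n$ variables. We may assume that $F$ contains the clauses $\{x_j,\bar x_j\}$ for $j=1,\dots,n$, since every assignment meets them. Put the uniform distribution on $\Omega=F\cup\{\emptyset\}$, and set
$$\omega_0=\emptyset,\qquad T(\omega)=-|\omega|,\qquad C_\ell=\{\omega\in\Omega\mid \ell\notin\omega\}\quad\text{for each literal }\ell .$$
This takes polynomial time, and every $C_\ell$ contains $\omega_0$. As $\Omega_+=\{\omega_0\}$, every set $I$ of literals has
$$p(I)=\frac1{|\Omega_I|}=\frac{1}{1+u(I)},\tag{1}$$
where $u(I)$ is the number of clauses of $F$ disjoint from $I$.

A set of at most $n$ literals that meets the $n$ disjoint clauses $\{x_j,\bar x_j\}$ contains exactly one literal from each. Hence
$$|I|\le n\ \text{ and }\ p(I)=1\quad\Longleftrightarrow\quad I\text{ is a satisfying assignment of }F.\tag{2}$$
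Take $k=n$ and $\alpha=1$. By (2), Problem 3 asks whether $F$ is satisfiable. Also by (2), an optimal set for Problem 1 or Problem 2 is a satisfying assignment whenever $F$ has one, so checking that set decides satisfiability. (Both optima exist, since there are $2n$ literals and together they have p-value 1.) ∎

Equation (1) also shows that the extreme threshold $\alpha=1$ is inessential. For example, $\alpha=0.05$ is just as hard.

**Corollary 5** *Fix a rational $\alpha\in(0,1]$. Problems 2 and 3 are NP-hard with this threshold. It is also NP-hard to find a set of size $k$ whose p-value is at least $\alpha$ times the optimum of Problem 1. These statements hold even for uniform null distributions.*

**Proof** In the construction above, include $w=\lceil1/\alpha\rceil$ distinct copies of each clause of $F$, and still only one empty clause. Then $p(I)=1/(1+w\,u(I))$. This is $1$ if $u(I)=0$ and less than $\alpha$ otherwise. Thus $p(I)\ge\alpha$ is equivalent to $p(I)=1$, and (2) applies as before. If $F$ is satisfiable, the optimum of Problem 1 with $k=n$ is $1$, so a set of size $n$ reaching $\alpha$ times the optimum is a satisfying assignment. ∎

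### 4.4 Independence of Constraints

This section is not needed for Theorem 4. The greedy algorithm of [6] starts from $I=\emptyset$ and repeatedly adds an index that gives the largest p-value. For Problem 1 it stops at $|I|=k$. For Problem 2 it stops when $p(I)\ge\alpha$ or no index remains.

**Proposition 6** *Suppose that the events $C_i$ are mutually independent, both under $Pr$ and under $Pr(\cdot\mid\Omega_+)$. Then the greedy algorithm is optimal for Problem 1, and for Problem 2 whenever it has a solution.*

**Proof** By Bayes' rule,
$$p(I)=p(\emptyset)\prod_{i\in I}r_i,\qquad r_i=\frac{Pr(C_i\mid\Omega_+)}{Pr(C_i)}>0 .$$
The algorithm therefore takes the $r_i$ in nonincreasing order. For every $t$, its first $t$ choices maximize $p$ among sets of size $t$, which gives both claims. ∎

This is essentially the argument of [6, Theorem 7]. There, however, the hypothesis is only the pairwise identity $p(\{i,j\})\,p(\emptyset)=p(\{i\})\,p(\{j\})$, required for every choice of the observed sample. A variant of Bernstein's classical parity example shows that this is not enough.

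Let $\Omega=\{0,1\}^4$. Give each value of $(y_1,y_2,y_3)$ probability $1/16$ if its sum is even and $3/16$ if its sum is odd. Independently, let $y_4=0$ with probability $1/3$. Put $\omega_0=0000$ and $C_i=\{y\mid y_i=0\}$, and let $T$ be the indicator of $0000$.

The coordinates are pairwise independent and $p(I)=1/(48\,Pr(\Omega_I))$, so the pairwise identity holds. It also holds for any other observed sample, since then $\Omega_+=\Omega$ and all p-values are 1. For $k=3$, the greedy algorithm chooses index 4 and then two others, and obtains the p-value $12/48$. However, $p(\{1,2,3\})=16/48$.

## 5 CONCLUSIONS AND FUTURE WORK

When clauses are treated as samples, the satisfying assignments of a formula in $n$ variables are exactly the sets of at most $n$ constraints with p-value 1. This proves the hardness theorem of [6] for all three problems from Cook's theorem alone.

Like the original theorem, the result concerns arbitrary families of constraints. It would be interesting to find equally direct reductions for the specific constraints used in practice, such as itemset frequencies in binary matrices with fixed margins.
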